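# Limits of the Three-Block Splitting Method on Meshes with Flat Tetrahedra: A Sharp Lower Bound and the Hardness of the Edge-Element Mass Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence bound of the three-block splitting (TBS) method for time-periodic eddy current control depends on the mesh only through the lowest-order edge-element mass matrix $M$. We study how far it can be improved on three-dimensional meshes with flat elements. We construct Delaunay meshes of a slightly perturbed cubic grid, with spacing $h$ and slivers of relative thickness $\delta$, on which every preconditioner of range $rh$, even with a correction of rank below $h^{-2}/16$, leaves $M$ with condition number at least $c/(r^2\delta)$. This order is attained for $r\le\delta^{-1/2}$. We then encode any polynomially conditioned sparse linear system with $N$ nonzeros in one mass system. The encoding uses $\tilde O(N^{3/2})$ elements on Delaunay meshes of perturbed grids, and $\tilde O(N)$ elements on general meshes. Hence, over all tetrahedral meshes of a cube with coordinates of logarithmic bit length, both the mass system and the control system have the same complexity as general sparse systems, up to logarithmic factors. In two dimensions, by contrast, the mass system can be solved in nearly linear time.

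**Keywords:** time-periodic eddy current problem; three-block splitting; edge elements; mass matrix; Delaunay mesh; lower bound

## 1. Introduction

Let $\Omega=(0,1)^3$, and fix $\beta>0$, $\omega>0$ and $\varepsilon\ge0$. With unit conductivity and reluctivity, the time-periodic eddy current control problem is

$$\min_{y,u}\ \frac12\int_0^{2\pi/\omega}\!\!\int_\Omega\big(|y-y_d|^2+\beta|u|^2\big)\,dx\,dt\quad\text{s.t.}\quad \partial_ty+\operatorname{curl}\operatorname{curl}y+\varepsilon y=u,\tag{1}$$

where $y$ is periodic in time and has zero tangential trace. For a time-harmonic target, lowest-order Nédélec elements [2] on a conforming mesh of $n$ tetrahedra give [1]

$$A\begin{bmatrix}y\\ \hat u\end{bmatrix}=\begin{bmatrix}M&-\sqrt\beta(K-i\omega M)\\ \sqrt\beta(K+i\omega M)&M\end{bmatrix}\begin{bmatrix}y\\ \hat u\end{bmatrix}=\begin{bmatrix}My_d\\0\end{bmatrix}.\tag{2}$$

Here $M$ is the mass matrix and $K$ is the curl-curl matrix plus $\varepsilon M$. Eliminating $\hat u$ gives $S_Ay=My_d$, where $S_A=(1+\beta\omega^2)M+\beta KM^{-1}K$.

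Li, Shao and Li [1] write $A=B_1+B_2$, with the terms in $M$ collected in $B_1$ and those in $K$ in $B_2$. Their TBS method alternates between solves with $\alpha I+B_1$ and $\alpha I+B_2$. They bound its spectral radius by $\sigma(\alpha)$, and minimize this bound at $\alpha^*$, where

$$\sigma(\alpha)^2=\max_{\lambda\in\operatorname{sp}(M)}\frac{(\alpha-\lambda)^2+\beta\omega^2\lambda^2}{(\alpha+\lambda)^2+\beta\omega^2\lambda^2},\qquad \alpha^*=\sqrt{(1+\beta\omega^2)\lambda_{\min}\lambda_{\max}}.$$

With $\kappa=\kappa(M)=\lambda_{\max}/\lambda_{\min}$, substitution gives

$$1-\sigma(\alpha^*)^2=\frac{4}{2+\sqrt{1+\beta\omega^2}\,(\kappa^{1/2}+\kappa^{-1/2})}.\tag{3}$$

Thus $K$ has disappeared from the bound. Moreover, two of the three real systems in a TBS step involve only $M$, one of them having the matrix $\alpha I+M$. The natural way to improve the method is therefore to treat $M$ better.

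TBS descends from the Hermitian and skew-Hermitian splitting of 2003 [3]. Other methods for such control systems include the preconditioner of Kolmbauer and Langer [4], which solves with $M+\sqrt\beta(K+\omega M)$, that of Axelsson and Liang [5], and the splitting of Salkuyeh [6]. Mass matrices are usually regarded as the easy part. In 1987, Wathen [7] showed that diagonal scaling gives the linear nodal mass matrix a condition number at most $d+2$ on every simplicial mesh in dimension $d$. Chebyshev polynomials [8] and local approximate inverses [9] improve on diagonal scaling. On the other hand, Delaunay meshes of well-spaced points can contain slivers, that is, flat tetrahedra with well-shaped faces [10]. For nodal stiffness matrices, flat elements are known to act as linear constraints [11].

In 2017, Kyng and Zhang [12] proved that several classes of structured systems are as hard as general sparse systems. In 2022, Ding et al. [13] extended this to Laplacians of simplicial complexes. Their complexes do not embed in $\mathbb R^3$, and the combinatorial 1-Laplacian of a triangulated convex body in $\mathbb R^3$ has a nearly linear time solver [14]. In 2026, Augenstein [15] encoded sparse systems in discretized Maxwell cavities, so that a Maxwell solver of exponent $\gamma\ge1$ gives a general solver of exponent $3\gamma/2$. The best bound we know for polynomially conditioned systems with $N$ nonzeros is Kelner's $\tilde O(N^2)$ [16]. Here $\tilde O$ hides logarithmic factors.

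Our aim is to show that in three dimensions the edge-element mass matrix is already an obstacle, although it contains no derivative and no variable coefficient. We prove an unconditional lower bound of sharp order for local changes of the TBS shift. We then obtain the exponent $3\gamma/2$ of [15] for $M$ alone, on Delaunay meshes of perturbed cubic grids, and remove the factor $3/2$ on general meshes. These last two results are reductions, not unconditional time bounds, and they use elements whose relative thickness is an inverse power of $n$.

Section 2 proves the lower bound for the TBS iteration. Section 3 treats its subproblems on Delaunay meshes. Section 4 treats general meshes in three and two dimensions, and Section 5 concludes.

## 2. Lower Bound for the TBS Iteration Method

From now on, $u$ denotes any finite element field. We identify it with its vector of line integrals $u_e$ over the interior edges, and set $u_e=0$ on boundary edges. The basis functions are $\varphi_{ij}=\lambda_i\nabla\lambda_j-\lambda_j\nabla\lambda_i$, where the $\lambda_i$ are the hat functions. On each tetrahedron, $u$ is a *rigid motion* $a+b\times x$. We write $\|u\|$ for the Euclidean norm and $\|u\|_S^2=u^TSu$, so that $\|u\|_M$ is the $L^2$ norm. The letters $c,C$ denote positive absolute constants.

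**Lemma 1.** *Let a tetrahedron $T$ have diameter $D$ and a face of area $F$. For $u=a+b\times x$ and $\mu=\max_T|u|$,*

$$\frac{|T|}{20}\mu^2\le\|u\|_{L^2(T)}^2\le|T|\mu^2,\qquad |b|\le\frac{2D\mu}{F},\qquad \mu\le\frac{D^2}{|T|}\max_{e\subset T}|u_e|.$$

**Proof.** The first claim follows from $\|u\|^2_{L^2(T)}=\frac{|T|}{20}\big(\sum_v|u(v)|^2+|\sum_vu(v)|^2\big)$, with sums over the vertices. For two edge vectors $p,p'$ of the face, the triangle inequality for sines of angles gives
$$2F|b|=|b||p\times p'|\le|b\times p||p'|+|b\times p'||p|\le4D\mu.$$
The last claim follows from $|\varphi_{ij}|\le\max_k|\nabla\lambda_k|\le D^2/(6|T|)$. □

We build meshes on $[0,m]^3$. Scaling to $\Omega$ multiplies $M$ by $h=1/m$ and the curl-curl matrix by $m$.

For $v\in\{0,\dots,m\}^3$ and $d=1,2,3$, choose weights $w_d(v)\in\{0,1,2\}$, with $w_d(v)=0$ when $v_d\in\{0,m\}$. Move $v$ to $v+\delta\xi(v)$, where

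$$\xi_d(v)=(-1)^{v_1+v_2+v_3}\eta_dw_d(v),\qquad(\eta_1,\eta_2,\eta_3)=(1,\ 1+10^{-2},\ 1+10^{-4}).\tag{4}$$

For small $\delta$, the convex hull is still $[0,m]^3$. Call a unit grid square $Q$ with normal $e_d$ *twisted* if $w_d\ne0$ at one of its corners. All other squares, including those on the boundary, stay planar. For a twisted square with centre $o$, put

$$t_Q=\frac{\sum_{l\ne d}\eta_l\sum_v(v-o)_l\,w_l(v)}{\eta_d\sum_vw_d(v)},\tag{5}$$

where $v$ runs over the corners of $Q$.

**Lemma 2.** *There is an absolute $\delta_0>0$ with the following property. Suppose $0<\delta\le\delta_0$ and $|t_Q|\le0.41$ for all twisted $Q$. Then every Delaunay triangulation of the moved points consists of*

- *one* sliver *on the corners of each twisted square, with volume between $c\delta$ and $C\delta$, and*
- regular *tetrahedra of volume at least $1/7$, each spanned by corners of one unit cube.*

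*Every circumradius is smaller than the shortest edge.*

**Proof.** Let $q$ be the centre of an empty sphere through four affinely independent moved points. These points are nearest to $q$.

Suppose $q\notin(0,m)^3$. Choose a coordinate that lies farthest outside $(0,m)$, say $q_d=-L\le0$. The radius is then $O(L+1)$. If a nearest point $v$ had $v_d\ge1$, passing to $v-e_d$ would reduce the squared distance by
$$2(v_d-q_d)-1+O(\delta(L+1))>0.$$
So all nearest points lie in the plane $x_d=0$, a contradiction.

Hence $q\in(0,m)^3$, and the same comparison gives $|v_d-q_d|\le\frac12+O(\delta)$ for each nearest point and each $d$. The vertices of a Delaunay cell are therefore corners of one unit cube, and its circumradius is at most $\sqrt3/2+O(\delta)$.

Four affinely independent corners span a volume of at least $1/6$ before the move. Four coplanar corners form a grid square or a diagonal rectangle of the cube. In both cases, let $\chi(v)=\pm1$ alternate around the rectangle. Since $\sum\chi(v)|v-q|^2=0$, equality of the four distances after the move implies

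$$\sum_v\chi(v)(v-q)\cdot\xi(v)=-\frac\delta2\sum_v\chi(v)|\xi(v)|^2.\tag{6}$$

For a diagonal rectangle with centre $o$, each coordinate takes two values, so $q=o+O(\delta)$. Then (6) gives $\sum_lk_l\eta_l=O(\delta)$, where
$$k_l=2\sum_v\chi(v)(v-o)_l(-1)^{v_1+v_2+v_3}w_l(v)$$
is an integer of modulus at most 8. By the choice of $\eta$, all $k_l$ vanish. Let the unit sides of the rectangle be parallel to $e_d$. For $l\ne d$, the four terms of $k_l$ have the same sign, so $w_l=0$ at all four corners. The corners thus move only along $e_d$ and stay coplanar. They cannot span a tetrahedron.

For a twisted square, take $\chi(v)=(-1)^{v_1+v_2+v_3}$. The moved corners span the volume $\frac16\delta\eta_d\sum_vw_d(v)+O(\delta^2)$. Their circumcentre is determined by (6) and the bisectors of two adjacent sides. At $\delta=0$ this linear system is nonsingular, with solution $o+t_Qe_d$. The squared distance from this point to any other grid point exceeds that to the corners by at least $1-2|t_Q|\ge0.18$. So for small $\delta$ all other points lie strictly outside the circumsphere, and the sliver belongs to every Delaunay triangulation. □

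Such a mesh can be computed cube by cube in $O(m^3)$ operations. Cells that are not simplices are triangulated by pulling their vertices in one global order.

Identify grid edges and squares with their centres. Let $u_d$ denote the values $u_e$ on the grid edges in direction $e_d$, and let $\partial_d\psi(x)=\psi(x+\frac12e_d)-\psi(x-\frac12e_d)$. The *shear* of a square parallel to $e_d$ and $e_l$ is
$$\theta=\theta_{dl}=\partial_du_l+\partial_lu_d .$$
On an unmoved square, four side values have zero shear exactly when they come from a rigid motion. Indeed, rigid motions have zero shear, and the three-dimensional space of planar rigid motions maps injectively to the side values.

**Lemma 3.** *On a mesh from Lemma 2, the following hold.*

*(a) $\sum_{Q\text{ twisted}}\theta(Q)^2\le C\delta\|u\|_M^2$ for every $u$.*

*(b) Let values be given on the sides of the twisted squares, vanishing on the boundary and with zero shear on every twisted square. They extend to a field $u$ for which $\|u\|+\|u\|_M$ is at most $C$ times their Euclidean norm.*

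*(c) $cI\preceq M\preceq C\delta^{-1}I$.*

**Proof.** (a) On a sliver $T$, Lemma 1 gives $\mu+|b|\le C\delta^{-1/2}\|u\|_{L^2(T)}$. Moving the corners changes the side integrals of the rigid motion $u|_T$ by $O(\delta(\mu+|b|))$. Thus $|\theta(Q)|\le C\sqrt\delta\,\|u\|_{L^2(T)}$. Now square and sum.

(b) For each twisted $Q$, take the planar rigid motion $r_Q$ with the given values on the unmoved sides. Give the two diagonals the integrals of $r_Q$ over the unmoved diagonals. Give all remaining edges the value zero.

Let $U$ be the largest modulus of a side value of $Q$. On the sliver, the edge integrals of $u-r_Q$ are $O(\delta U)$, so Lemma 1 gives $|u|\le CU$ there. On regular tetrahedra, Lemma 1 bounds $|u|$ by a constant times the edge values. Each edge lies in a bounded number of tetrahedra, so summation proves (b).

(c) The upper bound follows from Lemma 1. A face of a sliver is interior and belongs to no other sliver. Hence every edge lies in a regular tetrahedron $T$, where $|u_e|\le C\|u\|_{L^2(T)}$. □

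Let $\mathcal X_r$ be the set of symmetric positive definite matrices $X=X_0+X_1$ such that

- $X_0$ has *range* $rh$: its $(e,e')$ entry vanishes whenever the edges $e,e'$ are at distance at least $rh$ in $\Omega$;
- $\operatorname{rank}X_1<h^{-2}/16$.

This set contains all diagonal scalings. It also contains the additive Schwarz preconditioners with subdomains of diameter below $rh$ and any coarse space of dimension below $h^{-2}/16$.

**Theorem 1.** *(Lower bound theorem). For every integer $m=1/h\ge8$ and every $0<\delta\le\delta_0$, there is a Delaunay mesh of $\Omega$, with vertices within $2\delta h$ of the uniform grid, such that*

$$\frac{c}{r^2\delta}\le\inf_{X\in\mathcal X_r}\kappa(XM)\le1+\frac{C}{r^2\delta},\qquad r=1,\dots,m-2.$$

**Proof.** Take $w_3=0$. For $d=1,2$, let $w_d(v)=1$ if $0<v_d<m$ and $2\le v_3\le m-2$, and let $w_d(v)=0$ otherwise. The twisted squares are the interior vertical squares between the levels $x_3=1$ and $x_3=m-1$. Formula (5) gives $|t_Q|\le1.01/4$, so Lemmas 2 and 3 apply.

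The circulation $\zeta=\partial_1u_2-\partial_2u_1$ around a horizontal square satisfies

$$\partial_3\zeta=\partial_1\theta_{23}-\partial_2\theta_{13}.\tag{7}$$

Thus a column of cubes walled by slivers transmits its circulation from one end to the other. We compare a constant and an oscillating load along these columns, in the spirit of the usual argument that Schwarz methods need a coarse space [17].

Let $J$ consist of the disjoint squares $[2i-1,2i]\times[2j-1,2j]$ with $1\le i,j\le\lfloor(m-1)/2\rfloor$. Then $|J|\ge m^2/8$. Let $\ell$ be the largest integer with $1+(2\ell-1)r\le m-1$, so that $\ell\ge m/(4r)$. For $g\in\mathbb R^J$, define $f_\pm$ by

$$f_\pm^Tu=\sum_{k=0}^{2\ell-1}(\pm1)^k\sum_{Q\in J}g_Q\,\zeta(Q\times\{1+kr\}).$$

Let $X\in\mathcal X_r$. The conditions $X_1f_+=X_1f_-=0$ impose fewer than $|J|$ linear equations on $g$, so some unit vector $g$ satisfies them. Since $X_0$ does not couple distinct levels $1+kr$, we get $f_+^TXf_+=f_-^TXf_->0$.

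Pair consecutive levels in $f_-$ and use (7). This writes $f_-^Tu$ as a sum of shears of distinct twisted squares, with at most $4m$ terms of coefficient $\pm g_Q$ for each $Q\in J$. The Cauchy–Schwarz inequality and Lemma 3(a) give $|f_-^Tu|\le C\sqrt{m\delta}\,\|u\|_M$. Therefore
$$f_-^TM^{-1}f_-\le Cm\delta.$$

Next, at each level $1,\dots,m-1$, give each counterclockwise side of $Q\in J$ the value $g_Q/4$. Give all other grid edges the value zero. Every twisted square has zero shear. Lemma 3(b) gives a field with $\|u\|_M^2\le Cm$ and $f_+^Tu=2\ell$. Therefore
$$f_+^TM^{-1}f_+\ge cm/r^2.$$
Combining the two estimates,

$$\kappa(XM)\ge\frac{f_-^TXf_-}{f_-^TM^{-1}f_-}\cdot\frac{f_+^TM^{-1}f_+}{f_+^TXf_+}\ge\frac c{r^2\delta}.$$

For the upper bound, let $k=\lfloor r/2\rfloor+1$, and let $X$ be the Chebyshev preconditioner of degree $k-1$ in $M$. Tetrahedra have diameter below $2h$, so $X\in\mathcal X_r$. The eigenvalues of $XM$ lie within $1/T_k(\frac{\kappa+1}{\kappa-1})$ of 1, where $\kappa=\kappa(M)\le C/\delta$. Since $T_k(x)\ge1+k^2(x-1)$ for $x\ge1$, we obtain $\kappa(XM)\le1+\kappa/k^2$. □

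When $r$ is proportional to $m$, the order $m^2$ in the rank condition cannot be raised. Eliminating subdomain interiors writes $M^{-1}$ itself as a matrix of range $rh$ plus an interface term of rank $O(m^2)$.

**Corollary 1.** *On the mesh of Theorem 1, replace the TBS shift $\alpha I$ by $\alpha W$, where $W^{-1}\in\mathcal X_r$. For every $\alpha>0$, the resulting convergence bound is at least $1-Cr\sqrt\delta$. So is the limit of the true spectral radius as $\beta\to0$ with $\alpha,W,\omega$ fixed. For fixed $\beta,\omega$ and $r\le\delta^{-1/2}$, the best bound over $\alpha$ and $W$ is $1-\Theta(r\sqrt\delta)$.*

**Proof.** A congruence with $W^{-1/2}$ shows that the bound of [1], and hence (3), holds with the eigenvalues of $W^{-1}M$. The first and last claims now follow from Theorem 1. As $\beta\to0$, the eigenvalues of the iteration matrix tend to $(\alpha-\lambda)/(\alpha+\lambda)$ with $\lambda\in\operatorname{sp}(W^{-1}M)$. The largest modulus of these is at least $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=\kappa(W^{-1}M)$. □

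In particular, on these meshes no shift whose inverse lies in $\mathcal X_r$ with $r$ bounded improves the order $1-\Theta(\sqrt\delta)$ given by the identity shift of [1].

## 3. Hardness of the TBS Subproblems on Delaunay Meshes

We now allow arbitrary algorithms. Fix a constant $c_0$. A *sparse system* is an integer system $Bx=g$ such that $B$ has $N\ge2$ nonzeros, all entries of $B$ and $g$ are at most $N^{c_0}$ in modulus, and some solution has norm at most $N^{c_0}$. To *solve* it is to find $x$ with $\|Bx-g\|\le N^{-c_0}$. After scaling and rounding, this covers polynomially conditioned systems. We may assume that $g\ne0$ and that $B$ has no zero row or column.

Write $Y\lesssim Z$ if $Y\le N^{C'}Z$, where $C'$ depends only on $c_0,\beta,\omega,\varepsilon$, and in particular not on $\delta$.

As in [12,13], we first pass to elementary equations. Write $Bx=gz_0$, and move terms so that all coefficients are nonnegative. Form the required multiples $2^kx_j$ and $2^kz_0$ by doubling. Evaluate each side by adding these one at a time, starting from an unknown $z_\circ$ that satisfies $z_\circ+z_\circ=z_\circ$. Each operation introduces a new unknown. Then equate the two sides. Finally, give each occurrence of an unknown its own copy, link the copies in a chain of equalities, and list every equation twice.

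The result is a system $Hz=0$ of $s=O(N\log N)$ equations of the forms

$$z_i=z_j\qquad\text{or}\qquad z_i+z_j=z_k,\tag{8}$$

with distinct indices, in which each unknown occurs between two and six times. It has a solution $z^*$ with $z_0^*=1$ and $\|z^*\|\lesssim1$. Errors in the equations are only added, or doubled $O(\log N)$ times. Hence any $z$ with $z_0=1$ contains an $x$ with $\|Bx-g\|\lesssim\|Hz\|$.

Consider meshes of $\Omega$ indexed by $0<\delta\le\delta_0$, with $n\lesssim1$, and a matrix $\Phi$ with entries in $\{0,\pm1\}$. We say that they *encode* $H$ if:

- **(E1)** each tetrahedron has volume $\gtrsim\delta$ and a face of area $\gtrsim1$;
- **(E2)** $\|H\Phi u\|\lesssim\sqrt\delta\,\|u\|_M$ for all $u$;
- **(E3)** each $z\in\ker H$ equals $\Phi u$ for some $u$ with $\|u\|+\|u\|_M\lesssim\|z\|$.

These properties may be checked before scaling to $\Omega$, on a cube of side $\lesssim1$.

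**Lemma 4.** *Assume (E1)–(E3). Let $f^T$ be the row of $\Phi$ belonging to $z_0$, and let $S$ be one of*

$$M,\qquad\alpha^*I+M,\qquad M+\sqrt\beta(K+\omega M),\qquad S_A.\tag{9}$$

*If a real vector $\tilde y$ satisfies*

$$\|\tilde y-S^{-1}f\|_S\le\tfrac12\|S^{-1}f\|_S,\tag{10}$$

*then $z=\Phi\tilde y/(f^T\tilde y)$ has $z_0=1$ and $\|Hz\|\lesssim\delta^{1/4}$.*

**Proof.** Since $\operatorname{curl}(a+b\times x)=2b$, Lemma 1 and (E1) give $K\preceq\Gamma M$ with $\Gamma\lesssim1$. Hence $KM^{-1}K\preceq\Gamma^2M$. They also give $\lambda_{\max}(M)\lesssim\delta^{-1}$.

Apply (E3) to $z^*$. The resulting $u$ has $f^Tu=1$, so $\|u\|\gtrsim1$ and $\lambda_{\min}(M)\lesssim1$. Thus $\alpha^*\lesssim\delta^{-1/2}$. In all four cases, $S\succeq M$ and $\|u\|_S\lesssim\delta^{-1/4}$.

Let $y=S^{-1}f$. From $y^TSu=1$ we get $\|y\|_S\gtrsim\delta^{1/4}$. By (10), $f^T\tilde y\ge\frac12\|y\|_S^2$ and $\|\tilde y\|_M\le\frac32\|y\|_S$. Now (E2) gives $\|Hz\|\lesssim\sqrt\delta/\|y\|_S\lesssim\delta^{1/4}$. □

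So if $\delta$ is a power of 2 below a sufficiently small fixed power of $N$, then $z$ solves the sparse system.

To encode $H$ in a perturbed grid, we twist every interior square except for a set of *free* squares.

**Algorithm 1.** Choice of the free squares.

1. Greedily divide the unknowns into at most 13 classes, so that no equation contains two unknowns of one class. Cut the classes into pieces of size at most $\lceil\sqrt s\rceil$. These pieces are the *colours* of the unknowns.
2. Greedily colour the equations, so that two equations containing unknowns of a common colour get different colours. Each equation conflicts with $O(\sqrt s)$ others. Number both kinds of colours within $1,\dots,P$, where $P=O(\sqrt s)$, and put $m=8P+8$.
3. To an occurrence of an unknown of colour $i$ in an equation of colour $j$, assign the *site* $o=(4i,4j)$ in the $(x_2,x_3)$-plane. By steps 1 and 2, distinct occurrences have distinct sites. For $d=2,3$, call $o\pm\frac12e_d$ the *$d$-gates* of $o$.
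4. For an equation $\sum_kH_kz_k=0$ with $H_k=\pm1$ and sites $o_k$, form the two *groups* of gates $\{o_k+\frac12H_ke_2\}_k$ and $\{o_k-\frac12H_ke_2\}_k$. For an unknown with sites $o_1,\dots,o_p$, form the groups $\{o_k-\frac12e_3,\ o_{k+1}+\frac12e_3\}$, with $k$ taken modulo $p$.
5. A group $G$ of $d$-gates lies on a line parallel to $e_d$, which carries at most $P$ such groups. Give the groups on each line distinct *positions* $t(G)$. Use the values $8k+\frac12$ for $d=2$ and $8k+\frac92$ for $d=3$, with $1\le k\le P$.
6. Declare free the squares with centres $(t(G),\pi)$, for all groups $G$ and gates $\pi\in G$.

Each gate lies in exactly one group, and no group contains two gates of the same site. Consequently, in the maximum norm, the free squares are at distance at least 2 from one another and from the boundary.

**Theorem 2.** *(Hardness on Delaunay meshes). Fix $\beta,\omega,\varepsilon$ and $c_0$. From a sparse system, one can compute in time $\tilde O(N^{3/2})$ a vector $f$ with entries in $\{0,\pm1\}$ and a Delaunay mesh of $\Omega$ with the following properties.*

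*(a) The mesh is a scaled mesh from Lemma 2. It has $n=O((N\log N)^{3/2})$ tetrahedra, $\delta=N^{-\Theta(1)}$, and rational coordinates of $O(\log N)$ bits.*

*(b) For each $S$ in (9), any $\tilde y$ satisfying (10) yields a solution of the sparse system in $O(n)$ further arithmetic operations.*

**Proof.** Put $w_d(v)=0$ if $v_d\in\{0,m\}$, or if $v$ is a corner of a free square normal to $e_d$. Otherwise, put $w_d(v)=2$ on the twelve edges of $[0,m]^3$ and $w_d(v)=1$ elsewhere. The twisted squares are exactly the interior squares that are not free.

In the numerator of (5), each inner sum has modulus at most 1. It vanishes unless $Q$ meets a boundary face or a free square normal to $e_l$. If $Q$ meets an edge of $[0,m]^3$, then $\sum w_d=5$ and $|t_Q|\le2.02/5$. Otherwise at most one inner sum is nonzero, and in that case $\sum w_d=4$. So Lemma 2 applies, which gives (a) and (E1).

Let $\phi_d$ be the sum of $u_d$ along a grid line in direction $e_d$. Define $(\Phi u)_i$ as the value of $\phi_1$ at one chosen site of $z_i$. By Lemma 4, it remains to prove (E2) and (E3).

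*Proof of (E2).* Every interior grid edge is a side of a sliver, and boundary values vanish. Summing the shear along a row of squares therefore gives

$$\sum_{x_d}\theta_{dl}=\partial_l\phi_d.\tag{11}$$

By Lemma 3(a), $|\theta|\le\tau:=C\sqrt\delta\,\|u\|_M$ on all squares that are not free. No square parallel to $e_2$ and $e_3$ is free. Summing (11) from the boundary thus gives $\phi_2,\phi_3=O(m^2\tau)$.

Let $G$ be a group of $d$-gates. The row of squares in direction $e_d$ through the free squares of $G$ contains no other free square. By (11),
$$\sum_{\pi\in G}\theta_{1d}(t(G),\pi)=O(m^2\tau).$$
Now apply (11) along $e_1$. At a $d$-gate $\pi\in G$, it gives $\partial_d\phi_1(\pi)=\theta_{1d}(t(G),\pi)+O(m\tau)$. Away from the gates, it gives $\partial_d\phi_1=O(m\tau)$.

Each of the four neighbours of a site is joined to the boundary by a grid line without gates, so $\phi_1=O(m^2\tau)$ there. Hence
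$$\partial_d\phi_1(o\pm\tfrac12e_d)=\mp\phi_1(o)+O(m^2\tau).$$
Up to errors $O(m^2\tau)$, the groups of an unknown now say that $\phi_1$ has the same value at all its sites. The groups of an equation say that these values satisfy the equation. This proves (E2).

*Proof of (E3).* Given $z\in\ker H$, let $\phi$ equal $z_i$ at the sites of $z_i$ and zero elsewhere. Then $\partial_d\phi$ is supported on the $d$-gates, and it sums to zero over each group.

For $d=2,3$, define $p_d$ on the edges in direction $e_1$ as follows. It vanishes at $x_d=0$. Its difference $\partial_dp_d$ equals $\partial_d\phi(\pi)$ on the free square of each $d$-gate $\pi$, and is zero elsewhere. Then $p_d$ vanishes on boundary edges, and $\sum_{x_1}p_d=\phi$. So there is a grid function $\psi$, zero on the boundary, with $\partial_1\psi=(p_2-p_3)/2$. Put
$$u_1=(p_2+p_3)/2,\qquad u_2=\partial_2\psi,\qquad u_3=-\partial_3\psi.$$
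Then $\phi_1=\phi$, and
$$\theta_{23}=0,\qquad\theta_{12}=\partial_2p_2,\qquad\theta_{13}=\partial_3p_3.$$
The shear therefore vanishes on all twisted squares. All values are $O(m\|z\|)$, and Lemma 3(b) gives (E3). □

The list (9) includes the TBS subproblem $\alpha^*I+M$ and the inner matrix of [4]. For $S=S_A$, the vector $S^{-1}f$ is the state in (2) when the load $My_d=f$ is the input. A solver for any one of these matrices that runs in time $\tilde O(n^\gamma)$ on these meshes, with $\gamma\ge1$, would solve all sparse systems in time $\tilde O(N^{3\gamma/2})$. Any $\gamma<4/3$ would improve on the quadratic bound of [16].

## 4. General Meshes

On general meshes the reduction loses only logarithms. It also covers (2) when the coefficient vector $y_d$ is the input.

In the mesh problems below, the coordinates and the entries of $f$ or $y_d$ are rationals of at most $c_0\log n$ bits, and the required Euclidean error is $n^{-c_0}$. Each time bound is meant for every fixed $c_0$.

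**Theorem 3.** *(Equivalence theorem). Fix $\gamma\ge1$ and rational $\sqrt\beta>0$, $\omega>0$, $\varepsilon\ge0$. The following statements are equivalent.*

*(a) Sparse systems can be solved in time $\tilde O(N^\gamma)$.*

*(b) $My=f$ can be solved in time $\tilde O(n^\gamma)$ on all tetrahedral meshes of $\Omega$.*

*(c) System (2), with $y_d$ given, can be solved in time $\tilde O(n^\gamma)$ on all tetrahedral meshes of $\Omega$.*

**Proof.** Assume (a). All volumes are at least $n^{-O(1)}$, so by Lemma 1 the norms of $M$, $M^{-1}$ and $K$ are $n^{O(1)}$. The Hermitian part of $A$ is $\operatorname{diag}(M,M)$, so $\|A^{-1}\|\le\|M^{-1}\|$. Both systems have $O(n)$ nonzeros. Writing them in real form, scaling and rounding gives (b) and (c).

For the converses, we encode $H$ with $O(s\log s)=O(N\log^2N)$ tetrahedra.

*Step 1: averaging.* Introduce a reference unknown $v_*$, and write $z_i=v_i-v_*$. With a new unknown $v'$, the equation $z_i+z_j=z_k$ becomes
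$$2v'=v_i+v_j,\qquad 2v'=v_k+v_*.$$
An equality is treated in the same way, with $v_*$ in place of $v_j$. We obtain $2s$ equations of the form $2v_1=v_2+v_3$.

Work in $[0,2L]\times[-L,L]^2$, where $L=O(s\log s)$ is large enough that all the figures below avoid the boundary. Call the $x_1$-axis the *spine*, and call the four coordinate half-planes through it *pages*. They divide the cube into four boxes. Assign to each page a different adjacent box. On a page, use the coordinates $(x_1,t)$, where $t$ is the distance from the spine. There, the $e_1$-component of a rigid motion has the form $v+bt$.

For each averaging equation, place on page 1 a translate of the three polygons

$$\begin{aligned}\Pi_1&=([0,1]\times[0,6])\cup([0,3]\times[2,6]),\\ \Pi_2&=([2,5]\times[0,2])\cup([4,5]\times[0,3]),\\ \Pi_3&=([6,7]\times[0,7])\cup([4,7]\times[3,7])\cup([2,7]\times[6,7]).\end{aligned}$$

Successive triples are shifted by 8 along the spine. The spine segments $[0,1]$, $[2,3]$ and $[6,7]$ are the *ports* of the triple, and are labelled by the three unknowns. The polygons meet pairwise in horizontal unit segments, at heights 2, 3 and 6. Rigid motions on them have equal integrals over these segments exactly when

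$$v_1+2b_1=v_2+2b_2,\qquad v_2+3b_2=v_3+3b_3,\qquad v_1+6b_1=v_3+6b_3.\tag{12}$$

Combining these equations with weights $3,2,-1$ gives $2v_1=v_2+v_3$. Conversely, if that relation holds, then $b_1=0$, $b_2=(v_1-v_2)/2$ and $b_3=(v_1-v_3)/6$ solve (12).

*Step 2: wiring.* We connect ports with equal labels by a three-page layout, following the idea of [18,19]. Write the labels as binary strings of a common length $O(\log s)$, and form the binary tree of their prefixes.

The *block* of the root consists of the ports from Step 1. The block of any other node has one new port for each root port whose label has that prefix. These are listed in the reverse of their order in the parent block. Lay out the blocks along the spine in preorder, with ports as unit segments separated by gaps of length at least 1. There are $O(s\log s)$ ports.

Colour the tree edges with 1, 2, 3, so that adjacent edges differ and colour 1 is absent at the root. Connect each new port to its counterpart in the parent block, on the page given by the colour of that tree edge. In each leaf block, connect consecutive ports, alternating between the two pages not yet used at that leaf. Two ports are now linked by a chain exactly when their labels agree.

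On one page, no two connections share a port or cross. Indeed, those of one tree edge are nested, the edges of a tree laid out in preorder do not cross, and a leaf connection joins consecutive ports.

Draw the connection between $[p,p+1]$ and $[p',p'+1]$, where $p<p'$, as the *arch*
$$\Big\{(x_1,t):\ t\ge0,\quad\tfrac{p'-p-1}2\le\big|x_1-\tfrac{p+p'+1}2\big|+t\le\tfrac{p'-p+1}2\Big\}.$$
The arches on a page are disjoint, and those on page 1 lie to the right of the triples. Call the arches and the polygons of Step 1 *bodies*. Each body has $O(1)$ corners, with coordinates in $\frac12\mathbb Z$. It is star-shaped with respect to every point of some disc of radius $1/4$.

*Step 3: the mesh.* Triangulate each page, respecting the bodies. Use as vertices the corners of the page, the corners of its bodies, and the integer points of the spine. This takes $\tilde O(L)$ time and gives $O(L)$ triangles, with $O(1)$ in each body. Split each remaining face of the four boxes by a diagonal. Then cone the boundary of each box from its centre.

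For each body $\Pi$, choose a point $o$ inside its disc that lies on none of the lines through the edges of its triangles. There are only $O(1)$ such lines, so $o$ can be taken from a fixed rational lattice. Then $o$ and any of these edges span an area of at least $c$. Let $q$ be the centre of the box assigned to the page, and put $o_\delta=o+\delta(q-o)$. Replace the tetrahedra of that box over $\Pi$ by

- the *flat* tetrahedra joining $o_\delta$ to the triangles of $\Pi$, and
- the tetrahedra joining $q$ and $o_\delta$ to the boundary edges of $\Pi$.

Since $\Pi$ is star-shaped about $o$, these fill the same pyramid and have the same boundary triangles. The mesh is therefore conforming, and (E1) holds.

Choose a port $\pi_i$ for each label, oriented along $e_1$, and put $(\Phi u)_i=u_{\pi_i}-u_{\pi_*}$. For use in Step 5, take the two tetrahedra in the box of page 4 that stand on the triangles of that page containing $\pi_0$ and $\pi_*$. Split each at its centroid, and split each of the four pieces again at its centroid. This preserves conformity and (E1).

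*Step 4: (E2) and (E3).* Let two flat tetrahedra of one body share the face with vertices $o_\delta,p,p'$. Let $a+b\times x$ be the difference of the two rigid motions of $u$ on them. By Lemma 1, $|a|+|b|\lesssim\delta^{-1/2}\|u\|_M$. The line integral of this difference from $x$ to $x'$ is
$$\Lambda(x,x')=a\cdot(x'-x)+b\cdot(x\times x'),$$
which is affine in each argument. It vanishes when both arguments are among $o_\delta,p,p'$. Hence $|\Lambda|\lesssim\sqrt\delta\,\|u\|_M$ when both are among $o,p,p'$. These three points span an area of at least $c$, so the same bound holds for any two points of the page.

It follows that the edge values in each body agree with those of a single rigid motion, up to errors $\lesssim\sqrt\delta\,\|u\|_M$. Up to such errors, each arch makes its two port values equal, and each triple enforces its averaging equation through (12). This proves (E2).

Given $z\in\ker H$, solve the averaging equations with $v_*=0$. On each arch, take the translation $ve_1$, where $v$ is the value of its label. On each triple, take planar rigid motions that satisfy (12). Give the edges of each flat tetrahedron the exact integrals of the motion of its body, and give all other edges the value zero. Two bodies share an edge only at a port or at a segment in (12), so this is consistent. On flat tetrahedra, $u$ equals the chosen motion. All other tetrahedra have volume $\gtrsim1$, so Lemma 1 gives (E3).

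Lemma 4 with $S=M$ now shows that (b) implies (a).

*Step 5: explicit targets.* We claim that $f=Mv+Kw$ for some $v,w$ supported on the new edges inside the two subdivided tetrahedra. Let $T$ be one of these tetrahedra, and let $V_T$ be the span of the basis functions of its new edges. Recall that $f^Tu=u_{\pi_0}-u_{\pi_*}$. By linear algebra, it suffices to show that a field $u$ that is both $M$-orthogonal and $K$-orthogonal to $V_T$ vanishes on $T$.

Let $u^\circ$ be the rigid motion with the same six edge values on $T$ as $u$. On $T$, put $u'=u-u^\circ$, so that $u'\in V_T$. Since $\operatorname{curl}u^\circ$ is constant and $\int_T\operatorname{curl}u'=0$, orthogonality gives $\operatorname{curl}u'=0$. Thus $u'$ is the gradient of a function that vanishes on $\partial T$. Since $\operatorname{div}u^\circ=0$, orthogonality now gives $u'=0$.

Let $x_i$ be one of the four centroids of the second splitting, and let $\psi$ be affine with $\psi(x_i)=0$. The field
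$$\lambda_i\nabla\psi-\psi\nabla\lambda_i=\sum_j\psi(x_j)\varphi_{ij}$$
belongs to $V_T$. By integration by parts and affine symmetry, its $L^2$ product with $u^\circ$ is $2\nabla\psi\cdot u^\circ(x_i)\int\lambda_i$. So $u^\circ$ vanishes at four affinely independent points, which proves the claim.

The vectors $v,w$ solve a rational system of constant size, so their entries can be taken to have $O(\log N)$ bits. Let $(y[v],\hat u[v])$ denote the solution of (2) with $y_d=v$. Since $S_A^{-1}M$ commutes with $M^{-1}K$,
$$y[v]=S_A^{-1}Mv,\qquad\operatorname{Re}\hat u[w]=-\sqrt\beta\,S_A^{-1}Kw.$$
Hence $S_A^{-1}f=y[v]-\beta^{-1/2}\operatorname{Re}\hat u[w]$. Two solves of (2), to a sufficiently small inverse polynomial error, give (10) for $S=S_A$. By Lemma 4, (c) implies (a). □

The experiments in [1] are two-dimensional. There the mass matrix behaves differently.

**Theorem 4.** *(The two-dimensional case). On every planar triangulation, there is a matrix $W=EE^T$, assembled element by element and with at most two nonzeros in each column of $E$, such that $\kappa(W^{-1}M)\le6$. Under the bit-length conventions above, $My=f$ can be solved in an expected $\tilde O(n)$ arithmetic operations, where $n$ is the number of triangles.*

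**Proof.** Let $c_1,c_2,c_3$ be the cotangents of the angles of a triangle, with the third angle the largest. For the cyclically oriented opposite edges, direct integration gives the element entries
$$12M_{11}=3c_1+c_2+c_3,\qquad12M_{22}=c_1+3c_2+c_3,\qquad12M_{12}=c_3-c_1-c_2.$$
Since $c_1c_2+c_2c_3+c_3c_1=1$, we have $-c_1c_2/(c_1+c_2)<c_3\le\min(c_1,c_2)$. For fixed $c_1,c_2$, the ratio $|M_{12}|/\sqrt{M_{11}M_{22}}$ decreases with $c_3$ on this interval. With $p=c_1c_2/(c_1+c_2)^2\le1/4$, it is therefore at most
$$\frac{1+p}{\sqrt{3+p^2}}\le\frac57.$$

Completing the square writes the element form as $\bar u^TM'\bar u+\vartheta u_3^2$. Here $M'$ is the leading $2\times2$ block, $\bar u=(u_1-k_1u_3,\ u_2-k_2u_3)^T$ for suitable $k_1,k_2$, and $\vartheta>0$. Replace $M'$ by its diagonal and assemble. The resulting $W$ has the required form, and $\frac27W\preceq M\preceq\frac{12}7W$.

Daitch and Spielman [20] treat positive definite matrices with nonpositive off-diagonal entries, given together with such a factor $E$. Their solver takes expected time nearly linear in the size of $E$, with logarithmic dependence on the condition number and the accuracy. To meet the sign condition, we use Gremban's doubling [21]. Take two copies of the unknowns, and route each square with a positive cross term between the copies, with that sign reversed. The doubled matrix maps $(u,-u)$ to $(Wu,-Wu)$. Its element factors remain triangular and nonsingular, so it is positive definite and polynomially conditioned. Hence $O(\log n)$ steps of a preconditioned iteration suffice. □

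## 5. Conclusions

The TBS convergence bound depends on the mesh only through the edge-element mass matrix. On the Delaunay meshes of Theorem 1, the best bound obtainable from a shift whose inverse has range $rh$ is $1-\Theta(r\sqrt\delta)$, for fixed $\beta,\omega$ and $r\le\min(m-2,\delta^{-1/2})$. A coarse space of dimension below $h^{-2}/16$ does not change this order. A nearly linear time solver for the mass system or for (2), valid on all tetrahedral meshes, would solve every polynomially conditioned sparse system in nearly linear time. No such obstacle arises for nodal mass matrices, or for edge-element mass matrices in two dimensions.

The hardness results need slivers or other flat elements, and do not apply to uniformly shape-regular families. Corollary 1 bounds the true spectral radius only in the limit $\beta\to0$. Whether the same lower bound holds for each fixed $\beta>0$ remains open.
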